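# The Minimax Stopping Envelope of a Majority Vote Is a Parabola

Claude

*Autonomous unpublished manuscript*

**Abstract.** A majority-vote ensemble can be sped up by executing its $N$ base models in random order and stopping early. Kalman and Moscovich use a linear program to compute the minimax strategy, which has the least worst-case expected runtime among strategies that disagree with the full ensemble with probability at most $\alpha$. We ask what this strategy does on inputs other than the worst one, and answer the question for large odd $N$. The strategy stops if the first $\log_2(1/\alpha)+O(1)$ votes are unanimous. Otherwise it continues until the number of dissenting votes among the first $i$ is at most $i^2/(2N)+O(1)$, a parabola that does not depend on $\alpha$. Away from the final steps, we locate this boundary to within a vanishing fraction of a vote. It follows that a non-unanimous run executes about twice as many base models as there are in the ensemble's minority. This description ends in a phase transition at $\log_2(1/\alpha)=2\sqrt N$. Finally, exact minimaxity is expensive: allowing one extra base model in the worst case lowers the best average runtime from order $N$ to $(1-2\alpha+o(1))\,\pi\sqrt{(N\ln N)/2}$.

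## 1 Introduction

A majority-vote ensemble, such as a random forest (Breiman, 2001), labels an input by polling $N$ binary base models. If the models are polled in random order, much of this work can be skipped, at the price of an occasional disagreement with the full vote. Kalman and Moscovich (2026) formulate three versions of this tradeoff as linear programs. Their *minimax* strategy minimizes the worst-case expected runtime subject to a bound $\alpha$ on the worst-case disagreement rate. It is the only one of the three that requires no distribution for the votes.

The minimax problem is governed by inputs on which the vote is nearly tied, whereas most inputs in their experiments are lopsided. Suppose, for example, that a very large forest splits nine to one on some input, and that $\alpha=0.001$. After a few hundred trees the outcome is not in serious doubt, so one might expect the runtime on this input to grow slowly with the size of the forest. Nothing in the objective asks for this, however. This leads to our question:

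> *What does the minimax strategy do on inputs that are far from a tie, and how long does it take?*

In the example, the strategy turns out to stop after about ten trees if those trees agree. If they do not, it executes about a fifth of the forest, however large the forest is.

### 1.1 Our Contribution

We describe every exact solution of the minimax problem for large odd $N$ and $\alpha\le 1/20$. Write $L=\log_2(1/\alpha)$.

- **Shape.** For $L$ below $2\sqrt N$, the strategy spends almost all of its allowed disagreement on one unanimity test near step $L$. After that its boundary is a parabola. We give the boundary explicitly, including its constant-order term (Theorem 6).
- **Phase transition.** For $L$ above $2\sqrt N$, the unanimity test disappears, and the disagreements move from step $L$ to about step $N-L$ (Theorem 7).
- **Runtime.** Below the transition, we determine the expected runtime on every input up to $O(\sqrt N)$ (Theorem 8).
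- **The price of exactness.** We find, with the sharp constant, the best average runtime among strategies whose worst-case runtime is within $\eta$ of optimal (Theorem 9).

On the hardest inputs, the part of the boundary that follows the unanimity test is reached before the vote is decided with probability only $e^{-\Omega(\sqrt N)}$. An approximation of the optimal value to polynomial accuracy therefore cannot reveal it. We instead determine the optimal action at each state separately.

Section 2 derives the shape of the strategy, Section 3 treats runtimes, and Section 4 discusses limitations. The proofs are in Appendix A.

### 1.2 Related Work

Kalman and Moscovich (2026) report that their computed strategies are symmetric threshold rules which randomize only at the two unanimous states of one early step. They do not prove this or identify the thresholds. Theorem 6 establishes this pattern in its range, apart from exponentially short intervals of $\alpha$.

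Minimizing the largest expected sample size of a test is the problem of Kiefer and Weiss (1957). For independent observations, Weiss (1962) reduced symmetric cases to a Bayes problem, and our Lemma 2 adapts his idea. Lai (1973) studied the optimal boundaries for normal observations, and Lorden (1976) gave nearly optimal tests. For a finite population, Lai (1979) proposed a test with a triangular continuation region. Bayesian urn rules for ensembles appear in Soto et al. (2016). More recently, Bhatt et al. (2026) considered a finite electorate with a uniform prior and a deadline. They prove a threshold structure and approximate the boundary by a lens-shaped significance test. To our knowledge, the exact minimax boundary for a finite vote has not been described before.

Our proofs lead to a stopping problem for an urn, related to that of Shepp (1969) and Boyce (1973) but with a different payoff. We attach a ratio index to each state, in the manner of Gittins (1979), and evaluate it with a theorem of Darling, Liggett and Taylor (1972). The upper bound in Theorem 9 uses a standard repeated significance boundary (see Siegmund, 1985) and the martingale of Serfling (1974).

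## 2 Theory

Section 2.1 recalls the minimax problem, and Section 2.2 reduces it to comparing an index of each state with one multiplier. We estimate the index in Section 2.3 and describe the resulting strategies in Section 2.4. Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $N=2m-1$, $M=2m$ | Ensemble size; $m$ votes form a majority |
| $n$ | Number of positive votes in the full ensemble |
| $\alpha$, $L$ | Allowable disagreement rate, and $\log_2(1/\alpha)$ |
| $(i,j)$ | State with $j$ positive votes among the first $i$ |
| $d=\min(j,i-j)$ | Dissent; the state is *unanimous* if $d=0$ |
| $(a,b)=(m-j,\,m-i+j)$ | Further votes that each class needs for a majority |
| $k=a+b=M-i$ | One more than the number of unread votes |
| $B$ | Number of base models executed |

### 2.1 The Minimax Problem

A stopping strategy $\theta$ stops with probability $\theta_{ij}$ on reaching $(i,j)$, with $\theta_{Nj}=1$. It then answers positive exactly when $j>i/2$. Write $\Pr_n$ and $\mathbb E_n$ for probability and expectation when $n$ of the randomly ordered votes are positive.

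> **Problem: Minimax.** Minimize $\max_n\mathbb E_n[B]$ subject to $\max_n\Pr_n(\text{disagree})\le\alpha$.

We denote the optimal value by $v(\alpha)$ and call any optimal solution a *minimax strategy*. Statements about a strategy's actions refer to states that it reaches with positive probability for some $n$.

A state is *undecided* if $a,b\ge1$, and *decided* otherwise. The two coordinate systems in Table 1 are linked by

$$d-\frac{i^2}{2M}=\min(a,b)-\frac{k^2}{2M}.\tag{1}$$

### 2.2 Reduction to an Index

Let $\Pr_*$ be the equal mixture of $\Pr_{m-1}$ and $\Pr_m$. Under $\Pr_*$, the votes are the first $N$ draws from an urn with $m$ balls of each class, and the last ball belongs to the losing class. The state $(a,b)$ is the current content of the urn. Let $X_t$ be this chain, frozen once it is decided.

The conditional probability of disagreement on stopping at $(a,b)$, and the expected number of further draws until the vote is decided, are respectively

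$$\rho(a,b)=\frac{\min(a,b)}{k},\qquad T(a,b)=k-\frac a{b+1}-\frac b{a+1}=\frac{ab(k+2)}{(a+1)(b+1)}.$$

The two subtracted terms add up to the expected length of the urn's final one-class run.

The *index* of an undecided state $x$ is the lowest cost per unit of disagreement removed by continuing:

$$\Lambda^*(x)=\min_{\tau}\frac{\mathbb E_x[\tau]}{\rho(x)-\mathbb E_x[\rho(X_\tau)]}.$$

The minimum is over stopping times that end no later than the decision and make the denominator positive. Continuing until the decision gives, for $a\le b$,

$$\Lambda^*(a,b)\le\bar\Lambda(a,b):=\frac{T(a,b)}{\rho(a,b)}=\frac{\psi(a,b)}{a+1},\qquad\psi(a,b):=\frac{k(k+2)\,b}{b+1}.\tag{2}$$

Here $k^2\le\psi\le k(k+1)$. Put $\Lambda_0=\bar\Lambda(m,m)=2M-4+4/(m+1)$.

**Lemma 1 (Monotonicity).** *At each step, the index is a nonincreasing function of the dissent. For $1\le a\le b$ we have $\Lambda^*(a,b)\ge k^2/(2a^2)$, and $\Lambda^*(1,b)=b(b+3)/2$.*

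A *$\Lambda$-strategy* stops at decided states and at states of index greater than $\Lambda$, and continues at states of index less than $\Lambda$.

**Lemma 2 (Reduction).** *For each odd $N$ and $0<\alpha<1/2$, there are a multiplier $\Lambda>0$ and a $\Lambda$-strategy $\theta^\alpha$ with $\Pr_*(\text{disagree})=\alpha$. The strategy $\theta^\alpha$ is a symmetric threshold rule with at most two entries outside $\{0,1\}$.*

*If $\Lambda>\Lambda_0$, then $\theta^\alpha$ is minimax. In that case every minimax strategy is a $\Lambda$-strategy and has disagreement rate exactly $\alpha$ at both $n=m-1$ and $n=m$.*

### 2.3 Estimating the Index

For $0<p\le1/2$, let $S_t$ be the number of successes in $t$ independent Bernoulli($p$) trials, minus $2pt$. Define

$$\kappa(p)=\mathbb E\Big[\sup_{t\ge0}S_t\Big]=\sum_{t\ge1}\frac{\mathbb E[S_t^+]}{t},$$

where the second expression is the formula of Spitzer (1956). Kingman (1962) bounds the expected supremum of a walk with negative drift by its step variance divided by twice the absolute drift. Hence $0\le\kappa(p)\le(1-p)/2$. Also $\kappa(1/2)=0$.

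Our main technical result says that (2) is accurate to a bounded number of votes, and identifies that number.

**Theorem 3 (Index).** *For $1\le a\le b$, define $z(a,b)$ by*

$$\Lambda^*(a,b)=\frac{\psi(a,b)}{a+1+z(a,b)}.$$

*Then $0\le z(a,b)\le C$ for an absolute constant $C$, and $\sup_{b\ge a}|z(a,b)-\kappa(a/k)|\to0$ as $a\to\infty$.*

The boundary of a $\Lambda$-strategy is therefore the parabola $\min(a,b)=k^2/\Lambda+O(1)$. To find $\Lambda$, we need to know where the urn is likely to meet this parabola. The next lemma shows that only its two ends matter.

Let $\mathcal S_\Lambda$ be the set of undecided states with $\bar\Lambda\ge\Lambda$. It contains every undecided state at which a $\Lambda$-strategy can stop.

**Lemma 4 (Rarity).** *Let $\Lambda\ge2M-5$ and let $N$ be large. Visits below are those of the unstopped chain under $\Pr_*$.*

*(a) Every state in $\mathcal S_\Lambda$ has $d\le i^2/(2M)+1$ and $k\ge\sqrt{2\Lambda}-1$.*

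*(b) Suppose $s_0/\ln N\to\infty$ and $s_0=o(N)$. The expected number of visits to $\mathcal S_\Lambda$ at steps in $[s_0,M-s_0]$ is at most $2^{-(1-o(1))s_0}$.*

*(c) Fix $\varepsilon>0$ and put $\varepsilon'=\min(\varepsilon,0.4)/3$. Suppose $\Lambda\ge\Lambda_0+2r^2/N-o(1)$, where $0\le r\le(2-\varepsilon)\sqrt N$. Then the non-unanimous states of $\mathcal S_\Lambda$ lie at steps at least $\sqrt{r^2+2N}-o(\sqrt N)$. The expected number of visits to them is at most $2^{-r-2\varepsilon'\sqrt N}$.*

The first end consists of the unanimous states $u_i=(m-i,m)$ and their mirror images. Their indices are too close together for Theorem 3 to order them, so we treat them separately.

**Lemma 5 (Unanimous states).** *Fix $\varepsilon>0$ and let $N$ be large. On $3\le i\le(2-\varepsilon)\sqrt N$, the index $\Lambda^*(u_i)$ is strictly increasing and equals $\Lambda_0+2i^2/N+o(1)$ uniformly. Moreover, $\Lambda^*(u_i)\le\Lambda_0<\Lambda^*(u_4)$ for $i\le3$. If $\alpha\le1/20$, the multiplier of Lemma 2 is at least $\Lambda^*(u_4)$.*

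### 2.4 The Minimax Envelope

With $t=i/M$, define

$$d^*(i)=\frac{i^2}{2M}+(1-t)^2\Big(1-\frac{L^2}{2N}\Big)+\frac{t(1-t)}{1+t}-1-\kappa\Big(\frac{1-t}2\Big).\tag{3}$$

For $L=O(\sqrt N)$, all terms after the first are bounded. Also let $\beta_i=\binom{m-1}{i}/\binom Ni$. This is the probability under $\Pr_*$ that the first $i$ votes all go to the losing class.

**Theorem 6 (Envelope).** *Fix $\varepsilon,\delta>0$. There are $c,C,K,N_0>0$ such that the following holds for odd $N\ge N_0$ and $\alpha\le1/20$ with $L\le(2-\varepsilon)\sqrt N$. There is an integer $i_0\ge4$ with $|i_0-L|\le C$ such that every minimax strategy has these properties.*

*(a) It never stops before step $i_0$, and it stops by step $i_0+1$ if the votes remain unanimous. It does not stop at a non-unanimous state before step $\sqrt{L^2+2N}-\delta\sqrt N$. For $n\in\{m-1,m\}$, unanimous stops account for all but a fraction $e^{-c\sqrt N}$ of its disagreement rate.*

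*(b) At every step $i$, it stops if $d\le i^2/(2M)-C$ and continues if $d>i^2/(2M)+1$.*

*(c) At every step $i\le N-K\sqrt N$, it stops if $d\le d^*(i)-\delta$ and continues if $d\ge d^*(i)+\delta$.*

*Furthermore, $\theta^\alpha$ randomizes exactly at the two unanimous states of step $i_0$, unless $1\le\alpha/\beta_i\le1+e^{-c\sqrt N}$ for some $i$.*

Part (c) gives the exact integer threshold at every step in its range where $d^*(i)$ is not within $\delta$ of an integer.

The restriction on $L$ comes from the other end of the parabola. That end lies about $2\sqrt N$ steps before the last vote and is visited with probability about $2^{-2\sqrt N}$. A smaller $\alpha$ cannot pay for it.

**Theorem 7 (Phase transition).** *Fix $\varepsilon>0$, and let odd $N\to\infty$ with $L\ge(2+\varepsilon)\sqrt N$ and $L=o(N)$. Then $\Lambda\sim L^2/2$. There are $c,C>0$ such that, for large $N$, every minimax strategy has these properties.*

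*(a) It stops if $\min(a,b)\le k^2/\Lambda-C$ and continues if $\min(a,b)\ge k^2/\Lambda$.*

*(b) It executes at least $cN$ base models on every input.*

*(c) For $n\in\{m-1,m\}$, conditionally on disagreement, $(N-B)/L\to1$ in probability.*

## 3 Runtime Away from the Worst Case

### 3.1 Runtime on Each Input

Let $n_-=\min(n,N-n)$ be the size of the minority. The dissent after $i$ votes is close to $in_-/N$, and this line meets the parabola near $i=2n_-$.

**Theorem 8 (Twice the minority).** *Under the hypotheses of Theorem 6, take any minimax strategy, and let $\mathcal A$ be the event that it stops at a unanimous state. Uniformly in $n$ and $\alpha$,*

$$\mathbb E_n\big[\,|B-2n_-|\,;\mathcal A^c\big]=O(\sqrt N),\qquad\mathbb E_n[B]=2n_-\big(1-\Pr\nolimits_n(\mathcal A)\big)+O(\sqrt N).$$

Since $\Pr_n(\mathcal A)\le2(1-n_-/N)^{i_0}$, the runtime averaged over a uniformly distributed $n$ is of order $N$. If $L\to\infty$ within the range of Theorem 6, it is asymptotic to $N/2$.

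### 3.2 The Price of Exact Minimaxity

The *minimixed* problem of Kalman and Moscovich keeps the worst-case disagreement constraint but minimizes an average runtime. The following problem lies between its flat version and the minimax problem.

> **Problem: Minimax with slack $\eta$.** Minimize $\frac1{N+1}\sum_{n=0}^N\mathbb E_n[B]$ subject to $\max_n\Pr_n(\text{disagree})\le\alpha$ and $\max_n\mathbb E_n[B]\le v(\alpha)+\eta$.

**Theorem 9 (Tradeoff).** *Fix $0<\alpha\le1/20$. Let odd $N\to\infty$, with $0<\eta\le1$ and $\ln(1/\eta)=o(N)$. The optimal value of this problem is*

$$(1-2\alpha+o(1))\;\pi\sqrt{\tfrac12N\ln(N/\eta)}.$$

Thus even a slack of $e^{-\sqrt N}$ base models reduces the average runtime from order $N$ to order $N^{3/4}$.

## 4 Discussion

Below the phase transition, the minimax strategy consists of a unanimity test followed by a parabola, and $\alpha$ affects little besides the length of the test. A large speed-up therefore requires inputs on which the ensemble is close to unanimous. For large ensembles, Theorem 9 suggests allowing a small slack in the worst-case runtime. Its proof gives an explicit boundary that uses this slack in an asymptotically optimal way.

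Our results have several limitations. We have not made $N_0$ explicit or tested (3) numerically. The reduction uses the symmetry between the two hardest inputs, which fails for even $N$. The constant $1/20$ can be replaced by any constant below $1/16$. Its role is to exclude stopping at a tie, where the prescribed answer is asymmetric. We also leave open the behavior inside the critical window $L=2\sqrt N+o(\sqrt N)$.

## References

- Bhatt, B. N., Gehrlein, J. and Valkanova, K. (2026). Optimal dynamic majority-quorum rules: theory and evidence. arXiv:2610.14391.
- Boyce, W. M. (1973). On a simple optimal stopping problem. *Discrete Math.* 5, 297–312.
- Breiman, L. (2001). Random forests. *Machine Learning* 45, 5–32.
- Darling, D. A., Liggett, T. and Taylor, H. M. (1972). Optimal stopping for partial sums. *Ann. Math. Statist.* 43, 1363–1368.
- Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B* 41, 148–177.
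- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Kalman, J. and Moscovich, A. (2026). Optimal sequential testing for binary ensemble classifiers. arXiv:2606.15237. Also titled *Optimized sequential testing for binary ensemble classifiers*.
- Kiefer, J. and Weiss, L. (1957). Some properties of generalized sequential probability ratio tests. *Ann. Math. Statist.* 28, 57–74.
- Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49, 315–324.
- Lai, T. L. (1973). Optimal stopping and sequential tests which minimize the maximum expected sample size. *Ann. Statist.* 1, 659–673.
- Lai, T. L. (1979). Sequential tests for hypergeometric distributions and finite populations. *Ann. Statist.* 7, 46–59.
- Lorden, G. (1976). 2-SPRT's and the modified Kiefer–Weiss problem of minimizing an expected sample size. *Ann. Statist.* 4, 281–291.
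- Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* 2, 39–48.
- Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.* 40, 993–1010.
- Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals.* Springer.
- Soto, V., Suárez, A. and Martínez-Muñoz, G. (2016). An urn model for majority voting in classification ensembles. *Advances in Neural Information Processing Systems* 29.
- Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 323–339.
- Weiss, L. (1962). On sequential tests which minimize the maximum expected sample size. *J. Amer. Statist. Assoc.* 57, 551–566.

## Appendix A: Proofs

### Notation

Constants $c,C$ may change from line to line. Limits are proved along arbitrary sequences of admissible parameters, which gives the stated uniformity. We use Hoeffding's (1963) theorem that Chernoff bounds for sampling with replacement also hold without replacement.

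At undecided states, the transition operator is $Pf(a,b)=\frac akf(a-1,b)+\frac bkf(a,b-1)$. Given $\Lambda>0$, put

$$G=T-\Lambda\rho,\qquad U(x)=\max_\tau\mathbb E_x[G(X_\tau)],\qquad Q=PU-G.$$

All three vanish at decided states. Backward induction gives $U=\max(G,PU)\ge0$, so $U-G=Q^+$ and $U-PU=Q^-$. At undecided states $T-PT=1$, and hence

$$Q(x)=\max_{\tau\ge1}\big\{\Lambda\big(\rho(x)-\mathbb E_x[\rho(X_\tau)]\big)-\mathbb E_x[\tau]\big\}.$$

Thus $Q\le\Lambda$, and $Q(x)$ has the sign of $\Lambda-\Lambda^*(x)$.

The ratio $a/k$ is a martingale, so $\rho=P\rho$ off the diagonal $a=b$. On the diagonal, $\rho-P\rho=1/(2k-2)$. Therefore

$$Q=-1+\frac{\Lambda\,[a=b]}{2k-2}+P(Q^+).\tag{4}$$

In particular $Q^-\le1$. Since $Q^-$ vanishes outside $\mathcal S_\Lambda$,

$$U(x)=\mathbb E_x\sum_{t\ge0}Q^-(X_t)\le\mathbb E_x\#\{t\ge0:X_t\in\mathcal S_\Lambda\}.\tag{5}$$

Call a finite sequence *peaked* if it is symmetric and nondecreasing up to its middle. For $f=(f_0,\dots,f_{k-1})$, define

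$$(\mathcal Df)_a=\frac akf_{a-1}+\frac{k-a}kf_a,\qquad0\le a\le k.$$

If $f$ is peaked, so is $\mathcal Df$, because $(\mathcal Df)_a\le f_a\le(\mathcal Df)_{a+1}$ whenever $a+1\le k/2$.

Following Kalman and Moscovich, let $W_{ij}$ be the event that exactly $j$ of the first $i$ votes are positive. Let $\bar\pi_{ij}=\Pr(B>i\mid W_{ij})$, computed for a uniformly random arrangement of these $i$ votes. It does not depend on $n$.

### Proof of Lemma 1 (Monotonicity)

We show by induction on $k$ that $Q^+$ is peaked on the level $a+b=k$. It vanishes for $k=1$. On undecided states, $P$ acts as $\mathcal D$, so (4) shows that $Q$ is peaked on the undecided states of the next level. Taking positive parts and adding the two zero end values completes the induction. Since $Q$ is peaked for every $\Lambda$, the first claim follows.

For $a<b$, equation (4) now gives $Q(a,b)\le Q^+(a,b-1)-1$. Hence

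$$Q(a,b)\ge0\quad\Longrightarrow\quad Q(a,b')>0\ \text{ for all }a\le b'<b.\tag{6}$$

Let $\nu$ be the first time that the smaller coordinate drops below $a$. At $\Lambda=\Lambda^*(a,b)$ we have $Q(a,b)=0$, and by (6) some optimal $\tau$ is at least $\nu$. So $\Lambda a/k\ge\mathbb E[\nu]$.

We have $\mathbb E_{(a,a)}[\nu]=1$, and $\mathbb E_{(a,b)}[\nu]=1+\frac bk\mathbb E_{(a,b-1)}[\nu]$ for $b>a$. Induction on $b$ gives $\mathbb E[\nu]\ge k/(2a)$, the inductive step being equivalent to $ak\ge b$. This proves the lower bound. For $a=1$, the time $\nu$ is the decision time, so $\Lambda^*(1,b)=\bar\Lambda(1,b)=b(b+3)/2$. ∎

### Proof of Lemma 2 (Reduction)

Take any strategy, and let $B'$ be the minimum of $B$ and the decision time. Then $\Pr_*(\text{disagree})=\mathbb E_*[\rho(X_{B'})]$ and $\mathbb E_*[B']=T(m,m)-\mathbb E_*[T(X_{B'})]$. With $V=T(m,m)-U(m,m)$, it follows that

$$\mathbb E_*[B]+\Lambda\Pr\nolimits_*(\text{disagree})=V+\mathbb E_*\Big[B-B'+Q^+(X_{B'})+\sum_{t<B'}Q^-(X_t)\Big].\tag{7}$$

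The last expectation is nonnegative. Every vote sequence up to the decision time has positive $\Pr_*$-probability, so this expectation vanishes exactly for $\Lambda$-strategies.

*Construction.* List the undecided states by increasing index, identifying mirror images and breaking ties by decreasing $\min(a,b)$. Starting from $\theta\equiv1$, lower their entries continuously to zero in this order. Each strategy on this path is a $\Lambda$-strategy, with $\Lambda$ the index of the current state, and has at most two fractional entries. By Lemma 1, each row $1-\theta_{i\cdot}$ is peaked. The disagreement probability moves continuously from $1/2$ to $0$. Let $\theta^\alpha$ be a point where it equals $\alpha$.

*Feasibility.* Suppose $\Lambda>\Lambda_0$. Since $\bar\Lambda(a,a)=4a^2/(a+1)\le\Lambda_0$, the strategy $\theta^\alpha$ never stops at a tie. By symmetry, its disagreement rate is $\alpha$ at both $n=m-1$ and $n=m$.

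As Kalman and Moscovich show, these two inputs are the worst for the disagreement rate of any strategy. Indeed, where defined,

$$\frac{\Pr_{n+1}(W_{ij})}{\Pr_n(W_{ij})}=\frac{(n+1)(N-n-i+j)}{(n+1-j)(N-n)},$$

which is at most one if $n\ge m$ and $j\le i/2$. The case $n<m$ is symmetric. So $\theta^\alpha$ is feasible.

*Optimality.* Conditioning on the $i$-th vote gives $\bar\pi_{ij}=(1-\theta_{ij})(\mathcal D\bar\pi_{i-1,\cdot})_j$. Hence every row $\bar\pi_{i\cdot}$ of $\theta^\alpha$ is peaked. Likewise $\Pr_n(B>i)=(\mathcal D^{N-i}\bar\pi_{i\cdot})_n$ is peaked in $n$. The worst-case runtime of $\theta^\alpha$ is therefore $\mathbb E_*[B]=V-\Lambda\alpha$.

For any feasible strategy, (7) gives

$$\max_n\mathbb E_n[B]\ge\mathbb E_*[B]\ge V-\Lambda\Pr\nolimits_*(\text{disagree})\ge V-\Lambda\alpha.$$

Thus $v(\alpha)=V-\Lambda\alpha$, and a minimax strategy must have equality throughout. ∎

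### Proof of Theorem 3 (Index)

*Step 1: the limiting walk.* Let $\bar S=\sup_{t\geq 0}S_t$. Darling, Liggett and Taylor (1972) prove that a random walk with negative drift and $\kappa=\mathbb E[\bar S]<\infty$ satisfies

$$\phi(y):=\sup_\tau\mathbb E(y+S_\tau)^+=\mathbb E(y+\bar S-\kappa)^+,$$

where never stopping earns zero. For our walk, $\mathbb E[e^{S_1}]\le e^{-(3-e)p}\le e^{-p/4}$. Thus $e^{S_t}$ is a supermartingale and $\phi(y)\le e^y$. With $H=\lceil K/p\rceil$, this gives

$$\mathbb E[\phi(y+S_H)]\le e^{y-K/4}.\tag{8}$$

Taking $y=\kappa$ shows that $\kappa(p)$ is within $e^{1-K/4}$ of $\mathbb E[\max_{t\le H}S_t]$. Under the monotone coupling, changing $p$ to $p'$ changes the latter by at most $3H|p-p'|$. Therefore

$$\kappa(p')-\kappa(p)\to0\quad\text{whenever }p'/p\to1.\tag{9}$$

Write $\bar S=(S_1+\bar S')^+$, where $\bar S'$ is a copy of $\bar S$ independent of $S_1$, and let $Y=(S_1+\bar S')^-$. Then $\mathbb E[Y]=p$ and $0\le Y\le2p$, so $\Pr(\bar S=0)\ge\Pr(Y>0)\ge1/2$. The formula for $\phi$ now gives, for $\delta>0$ and $y\ge\kappa$,

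$$\phi(\kappa-\delta)-(\kappa-\delta)=\mathbb E(\delta-\bar S)^+\ge\delta/2,\tag{10}$$

$$\phi(y)=y,\qquad\phi(y)-\mathbb E[\phi(y+S_1)]=\mathbb E\min(y-\kappa,Y)\ge\tfrac12\min(y-\kappa,2p).\tag{11}$$

*Step 2: convergence of values.* Let $x=(a,b)$ with $a<b$ and $a\to\infty$. Put $p=a/k$ and $\Lambda=\psi(a,b)/(a+1+y)$, where $0\le y\le3/4$. We claim that for any deterministic $t_0=O(1/p)$,

$$p\,\mathbb E_x[U(X_{t_0})]=\mathbb E[\phi(y+S_{t_0})]+o(1).\tag{12}$$

Fix a large $K$, so that $t_0\le H=\lceil K/p\rceil=o(k)$. We compare the rewards up to time $H$, then the laws of the draws, and then bound what can be earned after $H$.

Suppose $s$ of the first $t\le H$ draws reduce the first coordinate. The state is then $(a',b')=(a-s,b-t+s)$, with $k'=k-t$, and

$$T(a',b')-\Lambda\frac{a'}{k'}=\frac{\Lambda a'}{k'(a'+1)}\Big(\frac{\psi(a',b')}\Lambda-a'-1\Big).\tag{13}$$

We have $p\Lambda/k'=1+o(1)$ and $\psi(a',b')-\psi(a,b)=-2kt(1+o(1))$. So for bounded $s$, $p$ times (13) equals $y+s-2pt+o(1)$, uniformly in $t\le H$.

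If $a'\le b'$, then (13) is $G(a',b')$. If $a'>b'$, then $b-a<H$, which forces $p\to1/2$ and $t=O(K)$. In that case $G$ exceeds (13) by $\Lambda(a'-b')/k'$, so

$$pG(a',b')=y-s-(b-a)+o(1)<0,$$

and (13) is negative as well. In both cases, $pG(a',b')^+=(y+s-2pt)^++o(1)$ for bounded $s$. Since $\psi(a',b')\le\psi(a,b)$, we also have $pG(a',b')^+\le2(1+s)$ for all $s$.

After $t<H$ draws, the conditional probability of reducing the first coordinate differs from $p$ by $|s-pt|/(k-t)$. This has mean at most $\sqrt{K}/(k-H)$. The first $H$ draws can therefore be coupled with independent Bernoulli($p$) trials, with failure probability at most $H\sqrt K/(k-H)=o(1)$. In both models the number of successes has second moment $O(K^2)$, so the rewards are uniformly integrable. A stopping rule is a function of the draws, and hence

$$p\max_{t_0\le\tau\le H}\mathbb E_x[G(X_\tau)^+]=\max_{t_0\le\tau\le H}\mathbb E(y+S_\tau)^++o(1).\tag{14}$$

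Now let $t\ge H$ and $r=k-t$. If $X_t=(a_t,b_t)\in\mathcal S_\Lambda$, then $2\le\min(a_t,b_t)+1\le r(r+1)/\Lambda$. Since $\Lambda\ge k^2/(a+2)$, for large $a$ this implies

$$pr\ge\frac a{\sqrt{a+2}}\ge K,\qquad\min(a_t,b_t)\le\frac{pr^2}k+2\le pr-\frac{p\min(r,t)}4.$$

The last step uses $rt/k\ge\min(r,t)/2$ and $K\ge8$.

In the unfrozen urn, $b_t$ is stochastically at least $a_t$. The deviation $|a_t-pr|$ is the deviation from its mean of a hypergeometric sample of size $\min(r,t)$. By Chernoff's bound,

$$\Pr\nolimits_x(X_t\in\mathcal S_\Lambda)\le4e^{-p\min(r,t)/48}.$$

Only terms with $\min(r,t)\ge K/p$ occur. Summing them and using (5) gives $p\,\mathbb E_x[U(X_H)]\le Ce^{-K/48}$. By this bound and (8), removing the horizon changes each side of (14) by at most $Ce^{-K/48}$. Letting $K\to\infty$ proves (12).

*Step 3: the sign of $Q$.* Fix $0<\delta\le1/4$ and write $\kappa=\kappa(p)$. By (13), $pG(x)=y+o(1)$.

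If $\kappa\ge\delta$, take $y=\kappa-\delta$ and $t_0=0$. Equations (10) and (12) give $U(x)>G(x)$ for large $a$. So $\Lambda>\Lambda^*(x)$, which means $z(a,b)>\kappa-\delta$. If $\kappa<\delta$, the same bound follows from $z\ge0$, which is (2).

Next take $y=\kappa+\delta$ and $t_0=\lceil\delta/(4p)\rceil$. For $t<t_0$ we have $y+S_t\ge\kappa+\delta/2$. By (11) and (12),

$$p\,\mathbb E_x[U(X_{t_0})]\le y-t_0\min(\delta/4,p)+o(1)\le y-\delta/4+o(1).$$

Suppose that $Q(x)\ge0$. By (6), $Q^-(X_t)=0$ for $t<\nu$. If $1\le t<t_0$, then $p<1/16$ and $t\le b-a$, so $\Pr(\nu\le t)\le pt\le\delta/4$. Since $Q^-\le1$,

$$p\,\mathbb E_x[U(X_{t_0})]\ge pU(x)-p(t_0-1)\frac\delta4\ge y-\frac{\delta^2}{16}-o(1).$$

This is a contradiction for large $a$. So $Q(x)<0$, which means $z(a,b)<\kappa+\delta$.

*Step 4: remaining states.* By (4), $\Lambda^*(a,a)\ge\min\{4a-2,\Lambda^*(a-1,a)\}$ for $a\ge2$. Step 3 and (9) give $z(a-1,a)\to\kappa(1/2)=0$. Also $\bar\Lambda(a-1,a)=\bar\Lambda(a,a)-1/(a+1)$ and $\bar\Lambda(a,a)\le4a-2$. Thus $\Lambda^*(a,a)=\bar\Lambda(a,a)-o(1)$, so $z(a,a)\to0$ as required.

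Finally, Lemma 1 gives $z(a,b)\le3a^2$ for all $b\ge a$. This bounds $z$ for the finitely many values of $a$ not covered by the limit. ∎

### Proof of Lemma 4 (Rarity)

(a) Take $a\le b$. For $M\ge20$, every undecided state satisfies

$$\frac\psi\Lambda\le\frac{k(k+1)}{2M-5}\le\frac{k^2}{2M}+2.\tag{15}$$

In $\mathcal S_\Lambda$ we have $2\le a+1\le\psi/\Lambda$. This gives $a\le k^2/(2M)+1$ and $k(k+1)\ge2\Lambda$. Now apply (1).

(b) Put $s=\min(i,M-i)$. If $X_i\in\mathcal S_\Lambda$, then by (a) and (1) one class forms a fraction at most $q=s/(2M)+1/s$ of a specified set of $s$ balls. These are the first $s$ balls if $s=i$, and the last $s$ otherwise. The probability of this is at most $2\cdot2^{-s(1-h(q))}$, where $h$ is the binary entropy.

For $s_0\le s\le10s_0$ we have $h(q)=o(1)$. For $s>10s_0$ we have $q\le1/4+o(1)$, so $1-h(q)\ge0.18$. Summing over at most $M=2^{o(s_0)}$ steps proves the claim.

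(c) Rearranging (2) gives

$$\bar\Lambda(a,b)=\frac b{b+1}\Big(4b+\frac{(b-a)(b-a-2)}{a+1}\Big).\tag{16}$$

Here $b=m-d$ and $b-a=i-2d$. At steps $i\le3\sqrt N$, it follows that

$$\bar\Lambda\le\Lambda_0-4d+2i^2/N+o(1).\tag{17}$$

For $d\ge1$, membership in $\mathcal S_\Lambda$ therefore requires $i^2\ge r^2+2N-o(N)$. By (a), it also requires $k\ge2\sqrt N-O(1)$. Since $\sqrt6-2>0.4$, both $i$ and $k$ are at least $r+(3\varepsilon'-o(1))\sqrt N$. Apply (b). ∎

### Proof of Lemma 5 (Unanimous states)

Put $\rho_i=\rho(u_i)=(m-i)/(2m-i)$ and $w_i=(m-i,m-1)$. By (16),

$$\lambda_i:=\bar\Lambda(u_i)=\Lambda_0+\frac m{m+1}\cdot\frac{i(i-2)}{m-i+1}.$$

Define $\sigma_i=\lambda_i-\frac{m-i-1}m(\lambda_{i+1}-\lambda_i)$. From $u_i$, the chain moves to $u_{i+1}$ with probability $\rho_i$ and to $w_i$ otherwise. Since $G(u_i)=\rho_i(\lambda_i-\Lambda)$,

$$Q(u_i)=\rho_i(1-\rho_{i+1})(\Lambda-\sigma_i)+\rho_iQ^+(u_{i+1})+(1-\rho_i)U(w_i).\tag{18}$$

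For $3\le i\le3\sqrt N$, direct expansion gives

$$\lambda_{i+1}-\lambda_i=\frac{2i-1+O(i^2/m)}m,\qquad\sigma_{i+1}-\sigma_i=\frac{2i-3+O(i^2/m)}m\ge\frac2m.$$

It also gives $\sigma_i=\Lambda_0+2i^2/N+o(1)$, and

$$\sigma_3=\Lambda_0-\frac{2+o(1)}m,\qquad\sigma_4=\Lambda_0+\frac{1+o(1)}m.$$

Since $\lambda_i\le\Lambda_0$ for $i\le2$, all the claims about indices will follow from

$$\sigma_i-N^{-2}<\Lambda^*(u_i)\le\sigma_i\qquad\text{for }3\le i\le(2-\varepsilon)\sqrt N.$$

The upper bound holds because (18) is nonnegative at $\Lambda=\sigma_i$.

For the lower bound, take $\Lambda=\sigma_i-N^{-2}$ and $i\le r\le i+\varepsilon'\sqrt N$. The chain visits $w_r$ with probability at least $2^{-r-O(1)}$, and all states from $w_r$ onward are non-unanimous. By (5), the Markov property and Lemma 4(c),

$$U(w_r)\le2^{r+O(1)}\,2^{-i-2\varepsilon'\sqrt N}=O(2^{-\varepsilon'\sqrt N}).$$

Since $\Lambda<\sigma_r$, equation (18) gives $Q^+(u_r)\le\frac12Q^+(u_{r+1})+U(w_r)$. Iterating over this range of $r$ and using $Q\le\Lambda$ at its end gives $Q^+(u_{i+1})=O(N2^{-\varepsilon'\sqrt N})$. A final application of (18) yields

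$$Q(u_i)\le-\tfrac15N^{-2}+O(N2^{-\varepsilon'\sqrt N})<0.$$

This proves the lower bound.

It remains to bound the multiplier. If $\Lambda<\Lambda^*(u_4)$, a $\Lambda$-strategy stops within four steps whenever those four votes agree. This event has probability $1/8-o(1)$, and $\rho=1/2-o(1)$ at the resulting stop. The disagreement probability is then at least $1/16-o(1)>1/20$. ∎

### Proof of Theorem 6 (Envelope)

By Lemmas 2 and 5, every minimax strategy is a $\Lambda$-strategy with $\Pr_*(\text{disagree})=\alpha$, and $\Lambda\ge\Lambda^*(u_4)$.

*Part (a).* Let $I=\lfloor(2-\varepsilon/2)\sqrt N\rfloor$, and suppose $\Lambda>\Lambda^*(u_I)$. By Lemma 5, (17) and Lemma 4(a), every state in $\mathcal S_\Lambda$ has $\min(i,k)\ge I-o(\sqrt N)$. Lemma 4(b) then gives $\alpha\le2^{-I+o(\sqrt N)}$, contrary to the bound on $L$.

So the least $i_0$ with $\Lambda^*(u_{i_0})\ge\Lambda$ satisfies $4\le i_0\le I$. By Lemma 5, applied with $\varepsilon/4$,

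$$\Lambda^*(u_{i_0-1})<\Lambda\le\Lambda^*(u_{i_0})<\Lambda^*(u_{i_0+1}),\qquad\Lambda=\Lambda_0+2i_0^2/N+o(1).$$

A unanimous run therefore stops at step $i_0$ or $i_0+1$. By Lemma 4(c), no other run stops before step $\sqrt{i_0^2+2N}-o(\sqrt N)$.

Let $\vartheta$ be the average stopping probability at the two unanimous states of step $i_0$. Splitting the disagreement probability by the type of stop, and using Lemma 4(c) again, gives

$$\alpha=\vartheta\beta_{i_0}+(1-\vartheta)\beta_{i_0+1}+\xi,\qquad0\le\xi\le2^{-i_0-c\sqrt N}.\tag{19}$$

For $i=O(\sqrt N)$ we have $\beta_i=\prod_{r=1}^i\rho_r=2^{-i+O(1)}$. Hence $i_0=L+O(1)$ and $\xi\le\alpha e^{-c\sqrt N}$. Since $\Pr_n\le2\Pr_*$ for $n\in\{m-1,m\}$, this proves (a). It also gives

$$\Lambda=2M-4+2L^2/N+o(1).\tag{20}$$

*Part (b).* By Theorem 3, the action at an undecided state with $a\le b$ is determined by the sign of

$$a+1+z(a,b)-\psi/\Lambda.\tag{21}$$

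The strategy stops if this is negative and continues if it is positive. By (20) and (1), the expression equals $d-i^2/(2M)+O(1)$. This gives the stopping condition. The continuation condition follows from Lemma 4(a), since decided states have $d\le i^2/(2M)$.

*Part (c).* Only states with $a=k^2/(2M)+O(1)$ remain in question. For these, with $t=i/M$, we have $k/b=2/(1+t)+O(1/k)$. Therefore

$$\psi=k^2+2k-\frac{k^2}b+O(1)=k^2+\frac{2t}{1+t}\,k+O(1).$$

Dividing by (20) gives

$$\frac\psi\Lambda=\frac{k^2}{2M}+(1-t)^2\Big(1-\frac{L^2}{2N}\Big)+\frac{t(1-t)}{1+t}+o(1).$$

If $k\ge K\sqrt N$, then $a\ge K^2/3-O(1)$ and $a/k=\frac{1-t}2(1+O(K^{-2}))$. By Theorem 3 and (9), a large enough $K$ ensures $|z(a,b)-\kappa(\frac{1-t}2)|<\delta/2$. For large $N$, the expression (21) then differs from $d-d^*(i)$ by less than $\delta$, which proves (c).

*Randomization.* The strategy $\theta^\alpha$ is symmetric and has at most two fractional entries. If it does not randomize at the unanimous states of step $i_0$, then $\vartheta\in\{0,1\}$. In that case (19) places $\alpha$ in one of the exceptional intervals. ∎

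### Proof of Theorem 7 (Phase transition)

Lemmas 2 and 5 again show that every minimax strategy is a $\Lambda$-strategy with $\Pr_*(\text{disagree})=\alpha$.

Fix a small $\delta>0$, and let $b=\lfloor(1-\delta)L\rfloor$. Since $b=o(N)$, the chain visits $(1,b)$ with probability at least $2^{-(1+o(1))b}$. Suppose $\Lambda<b(b+3)/2$. By Lemma 1, on every such run the strategy stops at an undecided state, where $\rho\ge1/M$. This gives $\alpha\ge2^{-(1+o(1))b}$, a contradiction. Hence

$$\Lambda\ge(1-o(1))L^2/2\ge(2+\varepsilon)N.$$

At steps $i<m$ we have $\bar\Lambda\le M(M+1)/(m-i)$. So $\mathcal S_\Lambda$ contains no state with $i\le cN$, which proves (b).

By Lemma 4(b), the chain therefore visits a state of $\mathcal S_\Lambda$ with $k\ge(1+\delta)L$ with probability $o(\alpha)$. Since the disagreement probability is $\alpha$, some state of $\mathcal S_\Lambda$ has $k<(1+\delta)L$. All its states have $k\ge\sqrt{2\Lambda}-1$. As $\delta$ is arbitrary, these facts give $\Lambda\sim L^2/2$ and (c).

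Part (a) follows from Theorem 3, because $k^2/\Lambda\le\psi/\Lambda<k^2/\Lambda+1$. ∎

### Proof of Theorem 8 (Twice the minority)

Let $q=n_-/N$, and let $d_i$ be the dissent after $i$ votes. The sample proportion of the minority class is a reverse martingale with mean $q$ and variance at most $q/i$. The map $x\mapsto\min(x,1-x)$ is 1-Lipschitz and fixes $q$. Kolmogorov's inequality therefore gives

$$\Pr\nolimits_n\Big(\max_{s\ge i}\big|d_s/s-q\big|\ge y\Big)\le\frac q{iy^2}.\tag{22}$$

*Upper tail.* Suppose $B>i=2n_-+y$. By Theorem 6(b), $d_i\ge i^2/(2N)-C$. For $y\ge2\sqrt{CN}$, this implies $d_i/i\ge q+y/(4N)$. By (22), the probability is at most $8N/y^2$. Summing over $y$ gives $\mathbb E_n(B-2n_-)^+=O(\sqrt N)$.

*Lower tail.* We may assume $n_-\ge4\sqrt N$, since otherwise $(2n_--B)^+\le8\sqrt N$. On $\mathcal A^c$, Theorem 6 gives $B\ge\sqrt N$ and $d_B/B\le B/(2N)+1/B$.

If $B\le n_-$ on this event, then $d_B/B\le3q/4$. By (22), this has probability at most $16\sqrt N/n_-$, so it contributes at most $32\sqrt N$ to the expectation of $(2n_--B)^+$.

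If instead $n_-<B\le2n_--y$ with $y\ge\sqrt N$, then $d_B/B\le q-y/(4N)$. This has probability at most $16N/y^2$. Integrating over $y$ gives $\mathbb E_n[(2n_--B)^+;\mathcal A^c]=O(\sqrt N)$.

This proves the first assertion. The second follows because $B\le i_0+1=O(\sqrt N)$ on $\mathcal A$. ∎

### Proof of Theorem 9 (Tradeoff)

Put $\ell=\ln(N/\eta)$, so that $\ln N\le\ell=o(N)$. When $n$ is uniform, the number of positives among the first $i$ votes is uniform on $\{0,\dots,i\}$. The objective is therefore

$$\sum_{i=0}^{N-1}\frac1{i+1}\sum_{j=0}^i\bar\pi_{ij}.\tag{23}$$

Both bounds lead to the integral

$$\sqrt{2N\ell}\int_0^1\sqrt{(1-t)/t}\;dt=\pi\sqrt{N\ell/2}.\tag{24}$$

*Upper bound.* Let $\gamma=\eta/(4N)$, $\ell'=\ell+3\ln\ell$ and $\omega_i=\sum_{s=1}^i(M-s)^{-2}$. Run $\theta^{\alpha-\gamma}$, and also stop at any step $i\ge1$ where

$$|2j-i|\ge\zeta_i:=(M-i)\sqrt{2\ell'\omega_i}.$$

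Under $\Pr_*$, the process $(2j-i)/(M-i)$ is a martingale. Its $i$-th increment has conditional range at most $2/(M-i)$. Since $M^{-2}\le\omega_i\le2$, the steps can be split into $O(\ell\ln N)$ blocks within which $\omega_i$ varies by a factor of at most $1+1/\ell$. The maximal Azuma–Hoeffding inequality bounds the crossing probability in each block by $2\exp(-\ell'/(1+1/\ell))$. The total is $O(\ell^2e^{-\ell'})$, which is at most $\gamma$ for large $N$.

The combined strategy is symmetric, never stops at a tie, and has $\Pr_*(\text{disagree})\le\alpha$. As in Lemma 2, it satisfies the disagreement constraint. Let $\Lambda'$ be the multiplier for $\alpha-\gamma$. By (7) and (20), its worst-case runtime is at most

$$v(\alpha-\gamma)\le v(\alpha)+\Lambda'\gamma\le v(\alpha)+\eta.$$

We now bound (23). Comparing $\omega_i$ with $\int_{M-i-1/2}^{M-1/2}x^{-2}dx$ gives $\zeta_i^2\le2\ell'i(M-i+1)/N$. At step $i\ge1$, at most $\zeta_i+1$ values of $\bar\pi_{ij}$ are nonzero. So for fixed $\delta>0$, the steps $i<\delta N$ contribute $O(\sqrt{\delta N\ell})$.

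For $i\ge\delta N$, the nonzero terms have $j/i=1/2+o(1)$. The first $i_0+1=O(1)$ votes then have asymptotically the same law given $W_{ij}$ as under $\Pr_*$. By Theorem 6(a), and because $\rho\to1/2$ at bounded steps, $\theta^{\alpha-\gamma}$ stops during these votes with probability $2\alpha+o(1)$. Thus $\bar\pi_{ij}\le1-2\alpha+o(1)$. Summing, using (24) and letting $\delta\to0$ proves the upper bound.

*Lower bound.* Take any feasible strategy, and let $\Lambda$ be the multiplier for $\alpha$. By (7), $\mathbb E_*[Q^+(X_{B'})]\le\eta$. Fix a small $\delta>0$, and put

$$g=\min\big(\ell,\sqrt{N/\ell}\big),\qquad i_1=\lceil N/(\ell g)\rceil.$$

Then $i_1\to\infty$, $i_1=o(N/\ell)$ and $i_1\ge N/\ell^2$.

Let $F$ be the event of stopping at a step $s\in[i_1,(1-\delta)N]$ with dissent $d\ge(1/2-\delta/4)s$. Such a state is undecided by (1). Equations (13), (15) and (1) give

$$Q^+\ge-G\ge\tfrac12\big(d-s^2/(2M)-1\big)\ge\delta i_1/16$$

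there. Hence $\Pr_*(F)=O(\ell^2e^{-\ell})$.

Fix $i\in[\delta N,(1-\delta)N]$, and let

$$J_i=\{j:(2j-i)^2\le2(1-\delta)\ell\,i(M-i)/M\}.$$

Given $W_{ij}$ with $j\in J_i$, a stop by step $i$ falls into one of three cases.

1. **It occurs by step $i_1$.** Let $p_s$ be the conditional probability of a positive vote after $s<i_1$ votes. Then $\mathbb E(p_s-1/2)^2=O(\ell/N+s/N^2)$. By the chain rule, the relative entropy of the first $i_1$ votes with respect to fair coins is at most $4\sum_{s<i_1}\mathbb E(p_s-1/2)^2=o(1)$. The same holds under $\Pr_*$. By Pinsker's inequality, this case has probability $\Pr_*(B\le i_1)+o(1)$. That is at most $2\alpha+o(1)$, because $\rho=1/2-o(1)$ at these steps.

2. **It occurs at a step $s\ge i_1$ with dissent below $(1/2-\delta/4)s$.** Apply (22) to the population of the first $i$ votes. This case has probability $O(1/i_1)=o(1)$.

3. **It belongs to $F$.** Since $2j-i=o(N)$, Stirling's formula gives
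$$\Pr\nolimits_*(W_{ij})=\binom ij\binom{M-i}{m-j}\Big/\binom Mm\ge cN^{-1/2}e^{-(1-\delta/2)\ell}.$$
The conditional probabilities of this case, summed over $j\in J_i$, are therefore $O(\sqrt N\,\ell^2e^{-\delta\ell/2})=o(|J_i|)$.

Together these give $\sum_{j\in J_i}\bar\pi_{ij}\ge(1-2\alpha-o(1))|J_i|$, uniformly in $i$. Moreover, $|J_i|\sim\sqrt{2(1-\delta)\ell\,i(M-i)/M}$. Substituting into (23), letting $\delta\to0$ and using (24) proves the lower bound. ∎
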